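# CVaR-Based Linear Regression Without an Error Bound: A Rate Dichotomy for Regular Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal augmented Lagrangian method for sparse regression under the conditional value at risk (CVaR) is known to converge linearly when the Karush–Kuhn–Tucker (KKT) mapping satisfies an error bound. We determine its outer rate without this assumption for convex losses that are *regular*: on each side of each point, the loss is affine or leaves its tangent at exactly quadratic order. All convex piecewise linear-quadratic losses qualify. We allow arbitrary data, nondecreasing penalties $\sigma_t$, nonincreasing proximal weights with a positive limit, and summable relative errors. Every run then belongs to exactly one of two classes. Either the error bound holds along the iterates and the known linear or superlinear rate follows, or the distance to the KKT set has exactly the order of the sequence defined by $a_{t+1}+\sigma_ta_{t+1}^3=a_t$. Both classes occur for a one-sided Huber loss. Over all regular losses and all data, the worst-case order is therefore $t^{-1/2}$ for bounded penalties, and R-superlinear convergence is guaranteed if and only if $\sigma_t^{1/t}\to\infty$.

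**Keywords:** conditional value at risk • augmented Lagrangian • error bound • convergence rate • degeneracy

## 1. Introduction

A regression model that minimizes its $k$ largest losses, rather than all $n$ of them, concentrates on the observations that it fits worst. Up to scaling, this criterion is the empirical CVaR.

Let $A\in\mathbb R^{n\times d}$, $b\in\mathbb R^n$, $\lambda>0$, and $k\in\{1,\dots,n\}$, and let $\ell:\mathbb R\to\mathbb R_+$ be convex. The sparse CVaR-based model is

$$\underset{x\in\mathbb R^d,\ z\in\mathbb R^n}{\text{minimize}}\ \{f(z)+\lambda\|x\|_1\mid Ax-z=b\},\tag{1}$$

where $f(z)$ is the sum of the $k$ largest of $\ell(z_1),\dots,\ell(z_n)$. Wu et al. (2023) solve (1) by a proximal augmented Lagrangian method. Their Theorem 1, which builds on Rockafellar (1976) and Li et al. (2020), gives a linear rate that becomes superlinear as the penalties tend to infinity. It assumes that the KKT operator $\mathcal T$, with zero set $\mathcal S$, satisfies

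$$\operatorname{dist}(w,\mathcal S)\le\kappa\operatorname{dist}(0,\mathcal T(w))\tag{2}$$

within each bounded distance of $\mathcal S$.

Wu et al. (2023) state that (2) holds for every convex piecewise linear-quadratic loss. This is true for the absolute and square losses, on which they concentrate, but not in general. If $\ell$ is quadratic on one branch and affine on the other, two losses are tied along a parabola, and $\mathcal T$ need not be polyhedral. Section 6 shows that both (2) and the linear rate can then fail.

Other analyses also rely on a condition of this kind. Luque (1984) and Rockafellar (2021) assume versions of it for the proximal point algorithm, as do Li et al. (2026) for semidefinite proximal terms and Zhu et al. (2024) for relative stopping rules. Xiao et al. (2026) assume (2) for spectral risks with nondecreasing losses and verify it for the hinge and smoothed hinge losses. Cui et al. (2019) replace it with quadratic growth for the method without a proximal term. Ding et al. (2026) obtain linear rates for conic splitting methods from strict complementarity. Hölder error bounds give upper estimates in degenerate cases (Li and Mordukhovich 2012, Borwein et al. 2017), but for convex quadratic systems their exponents can deteriorate exponentially with the size of the system (Wang and Pang 1994). The closest result of the kind sought here that we know is that of Ochiai et al. (2024), who find exact rates for certain nontransversal alternating projections.

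Our first aim is a rate that requires nothing of the data. For regular losses, we prove that no run is slower than the proximal point algorithm applied to the scalar function $a^4/4$ with the same penalties. The exponent does not depend on $n$, $d$, or $k$, because the CVaR has a single threshold and can create only one layer of degeneracy.

Our second contribution is that no intermediate rate exists. A run either satisfies (2) along its iterates or matches the scalar quartic iteration up to constant factors. In particular, multipliers near which (2) fails, known as critical multipliers (Izmailov and Solodov 2014), create no third rate. This lets us identify exactly the penalty schedules that guarantee R-linear or R-superlinear convergence.

Section 2 fixes the notation, and Section 3 states the results. Section 4 describes (1) near a solution, Section 5 analyzes a run, and Section 6 gives two examples. Technical proofs are in the appendices.

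## 2. Preliminaries

Write $y=(x,z)$, $F(y)=f(z)+\lambda\|x\|_1$, and $By=Ax-z$. Then

$$f(z)=\max_{\omega\in W}\sum_i\omega_i\ell(z_i),\qquad W:=\Big\{\omega\in[0,1]^n\ \Big|\ \sum_i\omega_i=k\Big\}.$$

Let $F^*$ be the optimal value of (1), and let $Y^*$ and $U^*$ be the primal and dual solution sets. Both are nonempty, because $F$ is finite and is coercive on the feasible set. For $w=(u,y)$, the KKT operator is

$$\mathcal T(w):=\{(e_u,e_y)\mid e_u=b-By,\ e_y\in\partial F(y)+B^\top u\}.$$

It is maximal monotone, and $\mathcal S=U^*\times Y^*$. For $\tilde u\in U^*$, define

$$P_{\tilde u}(y):=F(y)+\langle\tilde u,By-b\rangle-F^*\ge0,\qquad \Phi(y):=\max_{\tilde u\in U^*}P_{\tilde u}(y).$$

If $e\in\mathcal T(u,y)$ and $By^\dagger=b$, the subgradient inequality gives

$$\langle e,(u-\tilde u,\,y-y^\dagger)\rangle\ge P_{\tilde u}(y)-\big(F(y^\dagger)-F^*\big).\tag{3}$$

A *side* is a pair $(q,s)\in\mathbb R\times\{-1,1\}$, and its *slope* is the directional derivative $\ell'(q;s)$. Put $R(\epsilon)=\ell(q+s\epsilon)-\ell(q)-\epsilon\ell'(q;s)$. The side is *flat* if $R(\epsilon)=0$ for all small $\epsilon>0$. It is *curved* if $R(\epsilon)/\epsilon^2$ lies between two positive constants for all small $\epsilon>0$. We call $\ell$ **regular** if every side is flat or curved.

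A convex loss is regular if the line splits into finitely many closed intervals, on each of which the loss is affine or has a continuous positive second derivative. This covers all piecewise linear-quadratic losses and the log-cosh, pseudo-Huber, logistic, and LINEX losses. It excludes $|q|^p$ for $p\notin\{1,2\}$.

We use two classical facts.

- *Hoffman (1952).* The distance from a point to a fixed nonempty polyhedron is at most a constant times the violation of its defining linear system.
- *Tucker (1956).* For linear forms $L_1,\dots,L_m$ on a finite-dimensional space, there are a vector $\eta'$ and numbers $\chi_l\ge0$ with $\sum_l\chi_lL_l=0$, $L_l(\eta')\le0$, and $\chi_l-L_l(\eta')>0$ for every $l$.

The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide positive constants that depend only on the data, the parameter sequences, and the KKT point under consideration.

## 3. The Algorithm and Its Rates

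### 3.1. The Proximal Augmented Lagrangian Method

Fix parameters with $0<\sigma_0\le\sigma_1\le\cdots$, $\tau_t\downarrow\tau_\infty>0$, $\delta_t\in[0,1)$, and $\sum_t\delta_t<\infty$. Let $\|w\|_t^2=\tau_t\|u\|^2+\|y\|^2$, let $\operatorname{dist}_t$ be the corresponding distance, and put $\gamma_t=\max(\tau_t,1)$. The following is the method of Wu et al. (2023) with their stopping criterion (B). Their criterion (A) is not needed.

**Algorithm 1** (Proximal Augmented Lagrangian Method for (1))

Choose $w^0=(u^0,y^0)$. For $t=0,1,\dots$, perform the following steps.

**Step 1.** Compute an approximate minimizer $u^{t+1}$ of
$$\varphi_t(u):=\frac{\tau_t}{2\sigma_t}\|u-u^t\|^2-\min_y\Big\{F(y)+\langle u,By-b\rangle+\frac{\|y-y^t\|^2}{2\sigma_t}\Big\}.$$

**Step 2.** Set $y^{t+1}=\operatorname{Prox}_{\sigma_tF}(y^t-\sigma_tB^\top u^{t+1})$. The accuracy in step 1 must ensure
$$\|\nabla\varphi_t(u^{t+1})\|\le\frac{\delta_t\min(\sqrt{\tau_t},1)}{\sigma_t}\|w^{t+1}-w^t\|_t.\tag{B}$$

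A *run* is any sequence generated in this way.

### 3.2. The Rate Dichotomy

Define a positive sequence decreasing to zero by

$$a_0=1,\qquad a_{t+1}+\sigma_ta_{t+1}^3=a_t.\tag{4}$$

**Theorem 1.** *Let $\ell$ be regular, and let $A$, $b$, $\lambda>0$, and $k$ be arbitrary. Every run converges to a point $\bar w\in\mathcal S$, and $\|w^t-\bar w\|\asymp\operatorname{dist}(w^t,\mathcal S)=O(a_t)$. Moreover, exactly one of the following holds.*

*(a) (Fast run.) There is $\kappa>0$ such that (2) holds at every iterate. For every $t\ge0$,*
$$\operatorname{dist}_{t+1}(w^{t+1},\mathcal S)\le\frac{\kappa\gamma_t}{(1-\delta_t)\sqrt{\sigma_t^2+\kappa^2\gamma_t^2}}\,\operatorname{dist}_t(w^t,\mathcal S).\tag{5}$$

*(b) (Slow run.) There are $c,C>0$ such that $c\,a_t\le\operatorname{dist}(w^t,\mathcal S)\le C\,a_t$ for every $t\ge0$.*

*The constants $\kappa$, $c$, and $C$ may depend on the run.*

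Under the hypothesis of Wu et al. (2023), every run is fast, and the factor in (5) is at most theirs. For the absolute and square losses, Theorem 1 therefore returns their rate. For other regular losses, it also covers all instances on which their hypothesis fails.

**Corollary 1.** *Let $\Sigma_t=\sigma_0+\dots+\sigma_{t-1}$.*

*(a) If $\sigma_{t+1}/\sigma_t$ is bounded, then $a_t\asymp\Sigma_t^{-1/2}$ for $t\ge1$. For a regular loss, the error of every run is thus $O(t^{-1/2})$ if $\sigma_t$ is bounded, and $O(\varrho^{-t/2})$ if $\sigma_t\asymp\varrho^t$ with $\varrho>1$. Both orders are attained.*

*(b) All runs, for all regular losses and all data, converge R-linearly if and only if $\liminf_t\sigma_t^{1/t}>1$. They all converge R-superlinearly if and only if $\sigma_t^{1/t}\to\infty$.*

Hence $\sigma_t\to\infty$ alone does not guarantee even a linear rate. Geometric growth does, with a factor that is independent of the data. All of these statements count outer iterations; we do not bound the cost of step 1.

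## 4. Local Structure of the CVaR-Based Problem

From now on, $\ell$ is regular. Fix $\bar w=(\bar u,\bar y)\in\mathcal S$ with $\bar y=(\bar x,\bar z)$, and write directions as $\eta=(\xi,\zeta)$. The proofs for this section are in Appendix A.

The remainders $r_i(q):=\ell(\bar z_i+q)-\ell(\bar z_i)-\ell'(\bar z_i;q)$ are convex and nonnegative. Near zero, $r_i$ vanishes on a flat side and has order $q^2$ on a curved side. For small $q$ and $\theta\in\partial r_i(q)$, convexity gives $|\theta q|\le r_i(2q)$, and $\theta=0$ if $q=0$. Thus

$$\theta q\ge0,\qquad\theta^2\lesssim r_i(q)\lesssim q^2.\tag{6}$$

Let $\bar W$ be the face of $W$ on which the maximum defining $f(\bar z)$ is attained. Introduce the polytopes

$$\Gamma:=\{(g,\omega)\mid\omega\in\bar W,\ g=(g_x,g_z),\ g_x\in\lambda\partial\|\bar x\|_1,\ (g_z)_i\in\omega_i\partial\ell(\bar z_i)\ \forall i\},$$
$$\Lambda:=\{(u,\omega)\mid(-B^\top u,\omega)\in\Gamma\}.$$

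Because $W$ and the $\ell_1$ norm are polyhedral, all small $\eta$ satisfy

$$F(\bar y+\eta)-F^*=\max_{(g,\omega)\in\Gamma}\Big\{\langle g,\eta\rangle+\sum_i\omega_ir_i(\zeta_i)\Big\}.\tag{7}$$

Consequently, $\partial F(\bar y)$ is the projection of $\Gamma$, and $U^*$ is the projection of $\Lambda$. In particular, $U^*$ is a polytope. For $y$ near $\bar y$, (7) also gives

$$P_u(y)\ge\sum_i\omega_ir_i(z_i-\bar z_i)\qquad\text{for all }(u,\omega)\in\Lambda.\tag{8}$$

The first lemma locates a multiplier near an approximate KKT point.

**Lemma 1.** *Let $y$ be near $\bar y$, and let $e\in\mathcal T(u,y)$. There are $(\bar g,\omega)\in\Gamma$, $\theta_i\in\partial r_i(z_i-\bar z_i)$, and $(\tilde u,\tilde\omega)\in\Lambda$ such that $e_y-B^\top u=\bar g+(0,(\omega_i\theta_i)_i)$ and*
$$\Delta:=\|u-\tilde u\|+\|\omega-\tilde\omega\|\lesssim\|e\|+\min\Big\{\sqrt{\Phi(y)},\ \sqrt{\|e\|\,\|y-\bar y\|}\Big\}.$$

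We say that $\eta$ *enters* the side $(\bar z_i,s)$ if $s\zeta_i>0$. For $J\subseteq\{1,\dots,n\}$, define the polyhedral cone

$$K(J):=\{\eta\mid B\eta=0,\ F'(\bar y;\eta)\le0,\ \eta\text{ enters no curved side }(\bar z_i,s)\text{ with }i\in J\}.$$

Let $I$ be the union of $\operatorname{supp}\omega$ over $(u,\omega)\in\Lambda$. By convexity, a single element of $\Lambda$ has support $I$. Part (b) of the next lemma produces a curved valley of quartic height, akin to the ravines of Davis et al. (2024).

**Lemma 2.** *(a) For each fixed $(u,\omega)\in\Lambda$ and all $y$ near $\bar y$,*
$$\operatorname{dist}(y-\bar y,K(\operatorname{supp}\omega))\lesssim\sqrt{P_u(y)}+\|By-b\|.$$

*(b) There are $\eta'\in\ker B$ and $\nu_0>0$ such that $F(\bar y+\nu\eta+\nu^2\eta')-F^*\lesssim\nu^4$ for all unit vectors $\eta\in K(I)$ and all $\nu\in(0,\nu_0]$.*

The last lemma says that growth is never worse than quartic. Its proof is a facial reduction in the sense of Borwein and Wolkowicz (1981) and Wang and Pang (1994). The point is that, for the CVaR, the reduction stops after one step.

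**Lemma 3.** *For $y$ near $\bar y$, we have $\operatorname{dist}(y,Y^*)^4\lesssim P_{\bar u}(y)+\|By-b\|^2$.*

## 5. Analysis of a Run

Step 2 of Algorithm 1 supplies the residual

$$e^{t+1}:=\big(b-By^{t+1},\ (y^t-y^{t+1})/\sigma_t\big)\in\mathcal T(w^{t+1}).$$

Put $Q_t=\prod_{j\ge t}(1-\delta_j)^{-1}$ and $\bar\delta_t=\sum_{j\ge t}\delta_j$. The first lemma collects standard proximal point estimates. The lemmas and propositions of this section are proved in Appendix B.

**Lemma 4.** *Every run converges to some $\bar w\in\mathcal S$. The numbers $\rho_t:=Q_t\|w^t-\bar w\|_t$ are nonincreasing, and $\rho_t\asymp\|w^t-\bar w\|\asymp\operatorname{dist}(w^t,\mathcal S)$. With $E_{t+1}:=\langle e^{t+1},w^{t+1}-\bar w\rangle\ge0$,*
$$\rho_{t+1}^2+2\sigma_tE_{t+1}+\frac{\sigma_t^2}{\gamma_0}\|e^{t+1}\|^2\le\rho_t^2,\qquad\sigma_tE_{t+1}\lesssim\rho_{t+1}(\rho_t-\rho_{t+1}).\tag{9}$$
*If (2) holds at $w^{t+1}$, then (5) holds.*

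We apply Section 4 at the limit $\bar w$. Fejér monotone sequences approach their limits along normal directions (Rockafellar 2021, Bauschke et al. 2023), and part (a) below is a quantitative form of this fact. Part (b) is the additional ingredient. It says that a gap with respect to *any* multiplier forces the dual iterates to drift.

**Lemma 5.** *For every $t$,*

*(a) $\|u^t-\bar u\|\lesssim\operatorname{dist}(u^t,U^*)+(\rho_t+\bar\delta_t)\rho_t$;*

*(b) $\sum_{j\ge t}\sigma_j\big(\Phi(y^{j+1})+\|e^{j+1}\|^2\big)\lesssim\|u^t-\bar u\|+(\rho_t+\bar\delta_t)\rho_t$.*

The two classes of runs are separated by the quantity

$$\psi_t:=\Phi(y^t)+\operatorname{dist}(0,\mathcal T(w^t))^2.$$

**Proposition 1.** *Every run satisfies $\rho_t=O(a_t)$.*

**Proposition 2.** *If $\rho_t^2=O(\psi_t)$ as $t\to\infty$, then (2) holds at every iterate for some $\kappa$.*

**Proposition 3.** *There are $\varepsilon,\varepsilon'>0$, depending only on the data, the parameter sequences, and $\bar w$, with the following property. If a run with limit $\bar w$ has an index $t$ with*
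$$\psi_t<\varepsilon\rho_t^2\quad\text{and}\quad\rho_t+\bar\delta_t\le\varepsilon',\tag{10}$$
*then $\inf_j\rho_j/a_j>0$.*

**Proof of Theorem 1.** Lemma 4 and Proposition 1 give convergence and the upper bound. If $\psi_t\ge\varepsilon\rho_t^2$ for all large $t$, then Proposition 2 and Lemma 4 give (a). Otherwise (10) holds for some $t$, and Proposition 3 gives (b).

It remains to see that the cases are exclusive. In case (a), the factor in (5) is at most $(1-\delta_t)^{-1}(1+c\sigma_t)^{-1}$ for some $c>0$, because $\sigma_t\ge\sigma_0$. On the other hand, $a_{t+1}/a_t=(1+\sigma_ta_{t+1}^2)^{-1}$ and $a_t\to0$. Hence $\operatorname{dist}(w^t,\mathcal S)/a_t\to0$, which rules out (b). ∎

Only Lemma 3 uses the particular form of $W$. For any polytope $W\subset\mathbb R^n_+$, and so for any spectral risk, the same proofs show that a run is either fast or bounded below by a positive multiple of $a_t$.

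## 6. Examples

Both examples use the one-sided Huber loss

$$\ell(q)=q^2\quad(q\ge-\tfrac12),\qquad\ell(q)=-q-\tfrac14\quad(q<-\tfrac12).$$

It is convex, continuously differentiable, and piecewise linear-quadratic.

### 6.1. Slow Runs Exist for Every Schedule

Take $k=2$, $\lambda=40$, and

$$A=\begin{pmatrix}5&0\\0&8\\-10&-8\end{pmatrix},\qquad b=\begin{pmatrix}4\\37/4\\-20\end{pmatrix}.$$

At $\bar x=(1,1)$, we have $\bar z=(1,-5/4,2)$, with losses $(1,1,4)$. Put $\alpha=5(x_1-1)$ and $\beta=-8(x_2-1)$. For feasible $y$ near $\bar y$,

$$F(y)=85+\max\{2\alpha+\alpha^2-\beta,\,0\}+(\beta-2\alpha)^2.$$

Thus $\bar y$ is the only solution. The subgradients of $f$ at $\bar z$ are $(2\omega,\omega-1,4)$ with $\omega\in[0,1]$. The condition $A^\top u=(-40,-40)$ forces $\omega=0$. Hence $\mathcal S$ is a single point, with $\bar u=(0,-1,4)$.

Let $w^0=(\bar u,y^0)$, where $y^0$ is the feasible point with $\beta=2\alpha+\alpha^2$ for a small $\alpha\ne0$. Then $\Phi(y^0)=\alpha^4$ and $(0,-1,4+2\alpha^2)\in\partial f(z^0)$. It follows that

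$$\operatorname{dist}(0,\mathcal T(w^0))\le2\alpha^2,\qquad\|w^0-\bar w\|\ge|\alpha|,$$

so (2) fails. Solve the subproblems exactly, so that we may take $\delta_t\equiv0$. For small $\alpha$, condition (10) holds at $t=0$, and the run is slow by Proposition 3.

### 6.2. All Runs Can Be Fast Although the Error Bound Fails

Take $k=1$, $\lambda=2$, $A=(-1,2)^\top$, and $b=(-2,13/4)^\top$. At $\bar x=1$ and $\bar z=(1,-5/4)$, every $u=(2\omega,\omega-1)$ with $\omega\in[0,1]$ is a multiplier.

Choosing $\omega=1$ in (8) gives $\Phi(y)\ge(z_1-1)^2$ near $\bar y$. Hence $\bar y$ is unique, and $\|y-\bar y\|^2\lesssim\Phi(y)+\|By-b\|^2$. Together with Lemmas 1 and 4, this gives $\rho_t^2=O(\psi_t)$. By Proposition 2, every run is fast.

Now consider $u=(0,-1)$, $x=1-\epsilon$, and $z=(1+\epsilon,\,-\tfrac14-(1+\epsilon)^2)$ for small $\epsilon>0$. This point has a KKT residual of norm $\epsilon^2$, whereas its distance to $\mathcal S$ is at least $\epsilon$. So (2) fails.

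## Appendix A. Proofs for Section 4

**Proof of Lemma 1.** The maximum in (7) may be taken over the vertices of $\Gamma$. The subdifferential rule for a finite maximum then gives the representation of $e_y-B^\top u$. Thus $(-B^\top u,\omega)$ lies within $\|e\|+\|(\omega_i\theta_i)_i\|$ of $\Gamma$. Hoffman's bound gives $(\tilde u,\tilde\omega)\in\Lambda$ with $\Delta\lesssim\|e\|+\|(\omega_i\theta_i)_i\|$.

By (6) and (8),
$$|\omega_i\theta_i|\le\tilde\omega_i|\theta_i|+\Delta|\theta_i|\lesssim\sqrt{P_{\tilde u}(y)}+\Delta\|y-\bar y\|.$$
For $y$ near $\bar y$, the last term can be absorbed, so $\Delta\lesssim\|e\|+\sqrt{P_{\tilde u}(y)}$. The first estimate follows from $P_{\tilde u}\le\Phi$. For the second, (3) gives $P_{\tilde u}(y)\le\|e\|(\Delta+\|y-\bar y\|)$, and Young's inequality absorbs $\sqrt{\|e\|\Delta}$. ∎

**Proof of Lemma 2.** (a) We estimate the violation of each constraint of the cone by $\eta=y-\bar y$. First, $B\eta=By-b$. Second, $F'(\bar y;\eta)\le F(y)-F^*\lesssim P_u(y)+\|By-b\|$. Third, if $\omega_i>0$ and $(\bar z_i,s)$ is curved, then (8) gives $\max\{s\zeta_i,0\}\lesssim\sqrt{P_u(y)}$. Hoffman's bound completes the proof.

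(b) Let $(g^l,\omega^l)$ be the vertices of $\Gamma$. Apply Tucker's theorem to the forms $\langle g^l,\cdot\rangle$ on $\ker B$. If $\chi\ne0$, normalize it to sum to one. Then $\sum_l\chi_lg^l=-B^\top u$ for some $u$, and $(u,\sum_l\chi_l\omega^l)\in\Lambda$. Therefore every vertex has $\langle g^l,\eta'\rangle\le0$, and satisfies either $\langle g^l,\eta'\rangle<0$ or $\operatorname{supp}\omega^l\subseteq I$.

Evaluate (7) at $\nu\eta+\nu^2\eta'$, noting that $\langle g^l,\eta\rangle\le F'(\bar y;\eta)\le0$.

A vertex of the first kind contributes at most $\nu^2\langle g^l,\eta'\rangle+C(\nu+\nu^2\|\eta'\|)^2$, where $C$ does not depend on $\eta'$. Scale $\eta'$ so that $\langle g^l,\eta'\rangle\le-4C$ for all these vertices. Their contributions are then nonpositive for $\nu\le1/\|\eta'\|$.

For a vertex of the second kind, $\eta$ enters no curved side with an index in $\operatorname{supp}\omega^l$. The perturbed vector therefore enters such a side by at most $\nu^2\|\eta'\|$, and the contribution is $O(\nu^4)$. ∎

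**Proof of Lemma 3.** Choose $(\bar u,\bar\omega)\in\Lambda$, and put $J=\operatorname{supp}\bar\omega$ and $K=K(J)$. Let $\bar\ell$ be the $k$th largest of the values $\ell(\bar z_i)$. Split the indices with $\ell(\bar z_i)=\bar\ell$ into $J_0$, where $\bar\omega_i>0$, and $N_0$, where $\bar\omega_i=0$. The set $J_0$ is nonempty.

*Step 1: reduction to the ties.* For $\eta\in K$, put $\pi_i=\ell'(\bar z_i;\zeta_i)$, and let $H$ be the directional derivative of $\lambda\|\cdot\|_1$ at $\bar x$ along $\xi$. Then
$$0\ge H+\max_{\omega\in\bar W}\langle\omega,\pi\rangle\ge H+\langle\bar\omega,\pi\rangle\ge-\langle\bar u,A\xi\rangle+\langle\bar u,\zeta\rangle=0.$$
Equality holds throughout. Hence $\pi_j=\bar u_j\zeta_j/\bar\omega_j$ is linear on $K$ for $j\in J$, and $\bar\omega$ maximizes $\langle\cdot,\pi\rangle$ over $\bar W$. In particular,
$$\pi_i\le m(\eta):=\min_{j\in J_0}\pi_j\qquad(i\in N_0).$$
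For small $\eta\in K$, the remainders with indices in $J$ vanish, and (7) becomes
$$F(\bar y+\eta)-F^*=\max_{\omega\in\bar W}\sum_i(\omega_i-\bar\omega_i)\big(\pi_i+r_i(\zeta_i)\big).\tag{11}$$

A *triple* $(i,s,j)$ consists of $i\in N_0$, a curved side $(\bar z_i,s)$, and $j\in J_0$. With $\alpha_{is}=\ell'(\bar z_i;s)$, set
$$L_{isj}(\eta)=\alpha_{is}s\zeta_i-\bar u_j\zeta_j/\bar\omega_j,\qquad g_{isj}(\eta)=L_{isj}(\eta)+r_i(s\max\{s\zeta_i,0\}).$$
Each $g_{isj}$ is convex, and $L_{isj}\le0$ on $K$. Let $V$ be the maximum of zero and all the $g_{isj}$. Moving the weight $\bar\omega_j$ from $j$ to $i$ in (11) shows that
$$V(\eta)\lesssim F(\bar y+\eta)-F^*\quad\text{for small }\eta\in K.$$
Conversely, if $V(\eta)=0$, no transfer of weight between two tied indices increases the sum in (11). Then $\bar\omega$ is a maximizer, and $\bar y+\eta\in Y^*$.

Finally, on $K$ we have $\alpha_{is}s\zeta_i\le\pi_i\le m\le\pi_j$. Therefore,
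$$\eta\in K,\ L_{isj}(\eta)=0\quad\Longrightarrow\quad m(\eta)=\pi_j=\alpha_{is}s\zeta_i.\tag{12}$$

*Step 2: one reduction suffices.* Call a triple *binding* if its form $L$ vanishes on $K$. Let $K_1$ consist of the vectors in $K$ that enter no side of a binding triple. We claim that if $L_{i's'j'}$ vanishes on $K_1$, then no vector of $K_1$ enters $(\bar z_{i'},s')$.

Suppose otherwise. Then $(i',s',j')$ is not binding, so $K_1\ne K$ and some binding triple $(i,s,j)$ exists. By (12), $m=\pi_j$ is linear on $K$. There are three cases.

*Case 1: $m\equiv0$ on $K$.* By (12) at a vector of $K_1$ that enters $(\bar z_{i'},s')$, we have $\alpha_{i's'}=0$. Because $\pi_j\equiv0$ on $K$, the triple $(i',s',j)$ is binding. This contradicts the definition of $K_1$.

*Case 2: $m\not\equiv0$ on $K_1$.* By (12), every binding triple has a nonzero slope, and its side is entered exactly when $m$ has the sign of that slope. Thus $K_1$ is cut out of $K$ by sign conditions on $m$. It contains a relative neighborhood in $K$ of any of its points with $m\ne0$. So $L_{i's'j'}$ vanishes on all of $K$, a contradiction.

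*Case 3: $m\equiv0$ on $K_1$ but not on $K$.* As in Case 1, $\alpha_{i's'}=0$. Hence $\bar\ell=\min\ell$, and all slopes at this level are nonnegative. Some $\eta\in K$ therefore has $m(\eta)>0$. It enters a side at $\bar z_j$ with positive slope, and this side is flat because $j\in J$. By (12), the curved side $(\bar z_i,s)$ also has positive slope. The side $(\bar z_{i'},s')$ is curved with zero slope. These are three distinct sides along which $\ell$ rises from its minimum. A convex function on the line has at most two, which proves the claim.

*Step 3: the distance estimate.* Let $\eta\in K$ be small. For a binding triple, $\max\{s\zeta_i,0\}^2\lesssim V(\eta)$. By Hoffman's bound, the projection $\eta_1$ of $\eta$ onto $K_1$ satisfies $\|\eta-\eta_1\|\lesssim\sqrt{V(\eta)}$. Since $V$ is locally Lipschitz, $V(\eta_1)\lesssim\sqrt{V(\eta)}$.

By Step 2, $g_{isj}$ vanishes on $K_1$ whenever $L_{isj}$ does. For the remaining triples, we use the Slater argument of Robinson (1975). Their linear parts are negative on the relative interior of $K_1$. So, at a fixed and sufficiently small relative interior point $\eta^\circ$, all of them satisfy $g_{isj}(\eta^\circ)\le-\beta$ for some $\beta>0$. By convexity,
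$$\eta_2=\frac{\beta\eta_1+V(\eta_1)\eta^\circ}{\beta+V(\eta_1)}\in K_1$$
has $V(\eta_2)=0$, and $\|\eta_2-\eta_1\|\lesssim V(\eta_1)$. We conclude that
$$\operatorname{dist}(\bar y+\eta,Y^*)^2\lesssim V(\eta)\lesssim F(\bar y+\eta)-F^*.$$

For general $y$ near $\bar y$, put $\epsilon=\sqrt{P_{\bar u}(y)}+\|By-b\|$, and let $\eta$ be the projection of $y-\bar y$ onto $K$. Lemma 2(a) gives $\|y-\bar y-\eta\|\lesssim\epsilon$. Local Lipschitz continuity of $F$ then gives $F(\bar y+\eta)-F^*\lesssim\epsilon$. Hence $\operatorname{dist}(y,Y^*)^2\lesssim\epsilon$, and squaring proves the lemma. ∎

## Appendix B. Proofs for Sections 3 and 5

**Proof of Lemma 4.** Put $p^t=w^t-w^{t+1}$ and $v^t=\sigma_t(e_u^{t+1}/\tau_t,\ e_y^{t+1})$. Since
$$\nabla\varphi_t(u^{t+1})=e_u^{t+1}+\frac{\tau_t}{\sigma_t}(u^{t+1}-u^t),$$
criterion (B) gives $\|v^t-p^t\|_t\le\delta_t\|p^t\|_t$. Expanding the square yields $\langle p^t,v^t\rangle_t\ge\sqrt{1-\delta_t^2}\,\|p^t\|_t\|v^t\|_t$.

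Let $w^*\in\mathcal S$. Monotonicity gives
$$\langle v^t,w^{t+1}-w^*\rangle_t=\sigma_t\langle e^{t+1},w^{t+1}-w^*\rangle\ge0,$$
so $\langle p^t,v^t\rangle_t\le\|w^t-w^*\|_t\|v^t\|_t$. Also, $v^t=0$ implies $p^t=0$. Therefore $\|p^t\|_t\le\|w^t-w^*\|_t/(1-\delta_t)$. Because $w^{t+1}+v^t=w^t+(v^t-p^t)$, we obtain
$$\begin{aligned}\|w^{t+1}-w^*\|_t^2+2\sigma_t\langle e^{t+1},w^{t+1}-w^*\rangle+\|v^t\|_t^2&=\|w^{t+1}+v^t-w^*\|_t^2\\&\le\frac{\|w^t-w^*\|_t^2}{(1-\delta_t)^2}.\end{aligned}\tag{13}$$

The norms $\|\cdot\|_t$ are nonincreasing in $t$ and uniformly equivalent, and $\sigma_t^2\|e^{t+1}\|^2\le\gamma_t\|v^t\|_t^2$. Thus $Q_t\|w^t-w^*\|_t$ is nonincreasing, and $e^t\to0$. A cluster point exists and lies in $\mathcal S$, because the graph of $\mathcal T$ is closed. Taking it as $w^*$ proves convergence. Taking instead $w^*$ nearest to $w^t$ shows that all later iterates, and their limit, lie within $O(\operatorname{dist}(w^t,\mathcal S))$ of $w^t$.

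With $w^*=\bar w$, inequality (13) gives the first part of (9). The second part follows from (13) and
$$\sigma_tE_{t+1}\le\|w^{t+1}-\bar w\|_t\big(\|w^{t+1}+v^t-\bar w\|_t-\|w^{t+1}-\bar w\|_t\big).$$

Finally, (2) at $w^{t+1}$ gives $\operatorname{dist}_t(w^{t+1},\mathcal S)\le\kappa\gamma_t\|v^t\|_t/\sigma_t$. Inserting this into (13), with $w^*$ nearest to $w^t$ in $\|\cdot\|_t$, proves (5). ∎

**Proof of Lemma 5.** Let $u^\circ\in U^*$. Then $\langle e_u^{j+1},u^\circ-\bar u\rangle=(P_{\bar u}-P_{u^\circ})(y^{j+1})$. Because $\|v^j-p^j\|\lesssim\delta_j\rho_j$ and $U^*$ is bounded,
$$\langle u^j-u^{j+1},u^\circ-\bar u\rangle=\frac{\sigma_j}{\tau_j}(P_{\bar u}-P_{u^\circ})(y^{j+1})+O(\delta_j\rho_j).$$
By (3) and (9), $\sum_{j\ge t}\sigma_jP_{\bar u}(y^{j+1})\le\rho_t^2/2$. Summing over $j\ge t$ therefore gives, uniformly in $u^\circ$,
$$\langle u^t-\bar u,u^\circ-\bar u\rangle+\sum_{j\ge t}\frac{\sigma_j}{\tau_j}P_{u^\circ}(y^{j+1})\lesssim(\rho_t+\bar\delta_t)\rho_t.\tag{14}$$

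(a) Let $\tilde u$ be the projection of $u^t$ onto $U^*$. We may assume that $\tilde u\ne\bar u$. Since $U^*$ is a polytope, there is a fixed $\epsilon_0>0$ such that $u^\circ=\bar u+\epsilon_0(\tilde u-\bar u)/\|\tilde u-\bar u\|$ belongs to $U^*$. With this choice, (14) gives $\|\tilde u-\bar u\|\lesssim\|u^t-\tilde u\|+(\rho_t+\bar\delta_t)\rho_t$, and (a) follows.

(b) Add (14) over the vertices of $U^*$; the sum of their gaps dominates $\Phi$. By (9) and $\sigma_j\ge\sigma_0$, we also have $\sum_{j\ge t}\sigma_j\|e^{j+1}\|^2\lesssim\rho_t^2$. ∎

**Proof of Proposition 1.** For large $t$, Lemma 1 gives $\operatorname{dist}(u^t,U^*)^4\lesssim\|e^t\|^2$. Combining this with Lemmas 3 and 4 and (3), we get
$$\rho_t^4\lesssim E_t+\|e^t\|^2.$$
Since $E_t\lesssim\|e^t\|\rho_t$, it follows that $\rho_t^3\lesssim\|e^t\|$. Insert both estimates into (9), using $\sigma_t\ge\sigma_0$. For some $c>0$ and all $t\ge t_0$, this gives
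$$\big(\rho_{t+1}+c\sigma_t\rho_{t+1}^3\big)^2\le\rho_t^2.$$

Choose $C$ with $cC^2\ge1$ and $\rho_{t_0}\le Ca_{t_0}$. If $\rho_t\le Ca_t$, then (4) gives
$$\rho_{t+1}+c\sigma_t\rho_{t+1}^3\le Ca_{t+1}+c\sigma_t(Ca_{t+1})^3.$$
Hence $\rho_{t+1}\le Ca_{t+1}$, and induction completes the proof. ∎

**Proof of Proposition 2.** If (2) fails along the run for every $\kappa$, there is a subsequence with $\rho_t>0$ and $\hat e^t\in\mathcal T(w^t)$ such that $\|\hat e^t\|=o(\rho_t)$. All limits in $t$ below are taken along this subsequence.

Lemma 1 gives $\operatorname{dist}(u^t,U^*)=o(\rho_t)$, so $\|u^t-\bar u\|=o(\rho_t)$ by Lemma 5(a). The hypothesis and Lemma 5(b) now give
$$\sum_{j\ge t}\sigma_j\big(\rho_{j+1}^2+\|e^{j+1}\|^2\big)=o(\rho_t).\tag{15}$$

Pass to a further subsequence on which $(y^t-\bar y)/\rho_t\to\eta=(\xi,\zeta)$. Then $\eta\ne0$. Choose $\bar\omega$ of largest support $J$ among those with $(\bar u,\bar\omega)\in\Lambda$. By (3), $P_{\bar u}(y^t)=o(\rho_t^2)$. Lemma 2(a) then shows that $\eta\in K(J)$.

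Apply Lemma 1 to $e^j$ for any large $j$. Since $B\eta=0$ and $\langle\bar g,\eta\rangle\le F'(\bar y;\eta)\le0$,
$$\langle e_y^j,\eta\rangle\le\sum_i\omega_i\theta_i\zeta_i.$$

For $i\in J$, the vector $\eta$ can enter only a flat side. By (6), $\theta_i$ is then zero or has the sign opposite to $\zeta_i$, so $\theta_i\zeta_i\le0$.

For $i\notin J$, Hoffman's bound for the polytope $\{\omega\mid(\bar u,\omega)\in\Lambda\}$ gives $\tilde\omega_i\lesssim\|\tilde u-\bar u\|$. Thus $\omega_i\lesssim\Delta+\|u^j-\bar u\|\lesssim\rho_j+\|e^j\|$, while $|\theta_i|\lesssim\rho_j$.

Therefore $\langle e_y^j,\eta\rangle\lesssim\rho_j^2+\|e^j\|^2$. By (15),
$$\langle y^t-\bar y,\eta\rangle=\sum_{j\ge t}\sigma_j\langle e_y^{j+1},\eta\rangle\le o(\rho_t).$$
The left side divided by $\rho_t$ tends to $\|\eta\|^2>0$, a contradiction.

The finitely many early iterates only enlarge $\kappa$, because $\operatorname{dist}(0,\mathcal T(w^t))=0$ implies $w^t\in\mathcal S$. ∎

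**Proof of Proposition 3.** Call $j$ *critical* if $\psi_j<\varepsilon\rho_j^2$. We fix $\varepsilon$ first and then take $\varepsilon'\le\varepsilon$ sufficiently small. Let $t$ satisfy (10).

*Step 1: a valley direction.* Lemmas 1 and 5(a) give $\|u^t-\bar u\|\lesssim(\sqrt\varepsilon+\varepsilon')\rho_t$. Lemma 2(a), for a multiplier with support $I$, gives $\operatorname{dist}(y^t-\bar y,K(I))\lesssim\sqrt\varepsilon\,\rho_t$. Fix $\varepsilon$ small. The normalized projection $\eta$ of $y^t-\bar y$ onto $K(I)$ then satisfies
$$\langle y^t-\bar y,\eta\rangle\ge c_0\rho_t$$
for a constant $c_0>0$.

*Step 2: progress along $\eta$ is slow.* Let $j\ge t$. Apply (3) with $y^\dagger=\bar y+\nu\eta+\nu^2\eta'$ from Lemma 2(b) to obtain
$$\langle e_y^{j+1},\eta+\nu\eta'\rangle\le E_{j+1}/\nu+C\nu^3.$$
Take $\nu=M\rho_{j+1}$, where the constant $M$ is chosen below and $M\varepsilon'\le\nu_0$. If $\rho_{j+1}=0$, let $\nu\downarrow0$ instead. Multiplying by $\sigma_j$ and using (9) gives
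$$\langle y^j-y^{j+1},\eta+M\rho_{j+1}\eta'\rangle\le\frac CM(\rho_j-\rho_{j+1})+CM^3\sigma_j\rho_{j+1}^3.$$

Sum over $t\le j<N$. Because $\rho_j$ is nonincreasing, summation by parts bounds the total of the $\eta'$ terms by $CM\rho_t^2$ in absolute value. Hence
$$c_0\rho_t-C\rho_N\le\Big(\frac CM+CM\rho_t\Big)\rho_t+CM^3\sum_{j=t}^{N-1}\sigma_j\rho_{j+1}^3.$$
Fix $M$ large, and then take $\varepsilon'$ small. There are constants $c_1\in(0,1)$ and $c_2>0$ such that, if $N>t$ is the first index with $\rho_N\le c_1\rho_t$, then
$$\sum_{j=t}^{N-1}\sigma_j\rho_{j+1}^3\ge c_2\rho_t.\tag{16}$$

*Step 3: criticality recurs.* Choose $\vartheta>0$ with $\vartheta^2\le c_2/3$ and $\rho_t\ge\vartheta a_t$.

By Lemma 5(b), the terms of (16) for which $j+1$ is not critical total at most
$$\frac{\rho_t}{\varepsilon}\sum_{j\ge t}\sigma_j\psi_{j+1}\le\frac{C\rho_t^2}{\varepsilon}\le\frac{c_2\rho_t}3,$$
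provided that $\varepsilon'$ is small enough.

By (4), the terms with $\rho_{j+1}<\vartheta a_{j+1}$ total at most
$$\vartheta^3\sum_{j\ge t}\sigma_ja_{j+1}^3=\vartheta^3a_t\le\vartheta^2\rho_t\le\frac{c_2\rho_t}3.$$

Some term belongs to neither group. Thus there is a critical index $t'\in(t,N]$ with $\rho_{t'}\ge\vartheta a_{t'}$. For $t\le j<t'$, the choice of $N$ gives $\rho_j\ge c_1\rho_t\ge c_1\vartheta a_j$. The index $t'$ again satisfies (10), so the argument repeats with the same $\vartheta$. Hence $\rho_j\ge c_1\vartheta a_j$ for all $j\ge t$. For $j<t$, we have $\rho_j\ge\rho_t>0$. ∎

**Proof of Corollary 1.** Put $h_t=a_t^{-2}$ and $q_t=a_{t+1}/a_t\le1$. By (4),
$$h_{t+1}-h_t=\sigma_t(q_t+q_t^2)\le2\sigma_t\quad\text{and}\quad\sigma_ta_{t+1}^3\le1.$$
Hence
$$(1+2\Sigma_t)^{-1/2}\le a_t\le\sigma_{t-1}^{-1/3}\qquad(t\ge1).\tag{17}$$

(a) The hypothesis gives $\Sigma_{t+1}\le\beta^2\Sigma_t$ for some $\beta>1$ and all $t\ge1$. Put $c=\min\{1/\beta,\ h_1/\Sigma_1\}$. Suppose that $h_t\ge c\Sigma_t$ but $h_{t+1}<c\Sigma_{t+1}$. Then $q_t>1/\beta$, so $h_{t+1}\ge h_t+c\sigma_t\ge c\Sigma_{t+1}$, a contradiction. Thus $h_t\ge c\Sigma_t$ for all $t\ge1$. Together with (17), this gives $a_t\asymp\Sigma_t^{-1/2}$. Theorem 1 gives the upper bounds, and Section 6.1 shows that they are attained.

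(b) By Theorem 1 and Section 6.1, all runs converge R-linearly, or R-superlinearly, exactly when $a_t$ does. Since $\Sigma_t\le t\sigma_{t-1}$, both equivalences follow from (17). ∎
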